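# The Exact Cost of a Second Working Model in a Missing Response Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a response is missing at random, calibration allows several working regressions to be used at once. Chan and Yam showed that if the missing data model and one regression are exactly right, the other regressions cost nothing to first order. We ask how far this oracle property extends to approximately correct models. The response is bounded, the working models are fixed functions, and the working response probability is bounded away from zero. Its relative error $\delta$ and the error $\varepsilon$ of the best regression are measured in conjugate $L_s$ and $L_p$ norms, $1<s<\infty$. An oracle that knows the best regression has bias at most $\delta\varepsilon$. We give three results. First, suppose the ratio of true to working probability lies in a fixed interval and both errors vanish, but not too quickly. With any fixed number of regressions above one, the minimax bias is asymptotically $K\delta\varepsilon$ when $\varepsilon$ is below a specified multiple of $\delta^{s-1}$. The constant $K$ is explicit, exceeds one and can be arbitrarily large. When $\varepsilon\gg\delta^{s-1}$, it is replaced by Franchetti's centering constant. Calibration with a new distance function attains both constants, and we obtain a necessary and sufficient condition for a minimax oracle property. Second, if overlap is controlled only by a moment condition, a second regression can slow the minimax rate from $N^{-1/2}$ to $N^{-1/3}$. Third, for a bounded ratio and $\varepsilon\le\delta^{s-1}$, one set of weights keeps the factor $K$ for many estimands and many models of both kinds, with a sampling error that depends only logarithmically on the number of models.

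## 1. Introduction

Weighting complete cases by inverse response probabilities goes back to Horvitz and Thompson (1952). Calibration (Deville and Särndal, 1992) adjusts such weights until they reproduce the means of auxiliary variables. Model calibration (Wu and Sitter, 2001) takes these variables to be predictions from a working regression, and Han and Wang (2013) and Chan and Yam (2014) calibrate to several regressions at once. Chan and Yam prove that one correct regression suffices for consistency and that one set of weights can serve several estimands. They also prove an oracle property: under a correct missing data model, the estimator is as efficient as if the correct regression had been known.

These results require some model to be exactly right. Much of the appeal of double robustness, however, lies in its guarantee for approximately correct models. If the missing data model has relative error $\delta$ and the regression has error $\varepsilon$, the augmented inverse probability weighted (AIPW) estimator of Robins, Rotnitzky and Zhao (1994) has bias at most $\delta\varepsilon$. An oracle that knows which of several regressions is accurate enjoys this bound. We ask whether any estimator can match it without that knowledge.

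For a single regression, the product rate is optimal when no further structure is assumed (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2024). Li, Gu and Liu (2020) combine candidate models by mixing, and Cui and Tchetgen Tchetgen (2024) select among them using a pseudo-risk. The closest minimax results are those of Gu, Yin, Cai and Fan (2026), Gu (2026) and Hu and Simchi-Levi (2026). They allow classes of approximately correct candidates and find optimal rates, chiefly in the partially linear model. Their bounds hold up to constants and do not distinguish one candidate from two.

We show that the two cases differ. First, under bounded overlap we find the exact factor by which a second regression multiplies the minimax bias, in each of two regimes. The lower bound covers all estimators, and the upper bound is attained by positive calibration weights. Second, under weak overlap the loss can be a power of $N$, even though the semiparametric variance bound stays bounded. Third, the cost is paid only once: further regressions, missing data models and estimands do not raise the worst-case factor.

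Several ideas come from elsewhere. The question parallels that of the optimal approximation factor in density estimation (Bousquet, Kane and Moran, 2019). Our constant is a relative of the centering constant of Franchetti (1990), and our use of two-point distributions follows Móri's (2009) treatment of that constant. The lower bounds use the fine-scale mixtures of Robins and Ritov (1997). Approximate balance, and its analysis by comparison with the true weights, are standard (Zubizarreta, 2015; Hirshberg and Wager, 2021).

Section 2 constructs the calibration estimator. Sections 3, 4 and 5 give the three results in turn. Section 6 evaluates the constant and compares it with existing estimators, and Section 7 discusses what remains open.

## 2. Calibration Estimators

We observe $N$ independent copies $(x_i,r_i,r_iy_i)$ of $(X,R,RY)$, where $|Y|\le1$ and $X$ has an arbitrary distribution on $[0,1]$. No smoothness is assumed, so any uncountable standard Borel covariate space gives the same results. The response is missing at random:
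$$P(R=1\mid X,Y)=\pi_0(X).$$
Write $m_0(X)=E(Y\mid X)$ and $\mu=E(Y)$. Sample averages are denoted by $\mathbb P_N$, and norms of functions of $X$ are taken under the law of $X$.

The working models are fixed functions: $\pi$ with values in $[\kappa,1]$, where $\kappa>0$, and $u_1,\dots,u_q$ with values in $[-1,1]$. They may have been fitted on an independent sample. Put $g=\pi_0/\pi$ and $d_i=r_i/\pi(x_i)$. Fix $1<s<\infty$, $p=s/(s-1)$ and $0<a<1<b\le1/\kappa$. We consider all laws satisfying
$$a\le g\le b,\qquad \|g-1\|_s\le\delta,\qquad \min_{k\le q}\|m_0-u_k\|_p\le\varepsilon. \tag{2.1}$$
The AIPW estimator $\mathbb P_N\{d(y-u_k)+u_k\}$ has bias $E\{(g-1)(m_0-u_k)\}$. For the best $k$, this is at most $\delta\varepsilon$ in absolute value.

The constant that governs the problem is
$$K=K(a,b)=\sup_G\mathcal R(G),\qquad \mathcal R(G)=\frac{\|G/EG-1\|_s}{\|G-1\|_s}, \tag{2.2}$$
where $G$ ranges over random variables in $[a,b]$ that are not almost surely one. It measures how much normalizing a set of weights can increase their relative error.

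We also need the centering constant. Franchetti (1990) proved that
$$C_s:=\sup_Z\frac{\|Z-EZ\|_s}{\|Z\|_s}
=\max_{0<c<1}\{c^{s-1}+(1-c)^{s-1}\}^{1/s}\{c^{p-1}+(1-c)^{p-1}\}^{1/p},$$
and the supremum is attained by a two-valued $Z$; see also Shargorodsky and Sharia (2020). Thus $C_2=1$. For $s\ne2$, the equality condition in Hölder's inequality gives $C_s>1$.

**Lemma 1.** *We have $C_s\le K(a,b)\le C_s/a$ and $K(a,b)>1$. Moreover, $K(a',b')\to K(a,b)$ as $a'\uparrow a$ and $b'\downarrow b$. For $s=2$,*
$$K^2=\max_{a<c<b}\frac{(b-c)(c-a)}{c^2\{(b-c)(c-a)+(1-c)^2\}}. \tag{2.3}$$

*Proof.* If $G=1+\beta Z$ with $\beta>0$, then
$$\mathcal R(G)=\frac{\|Z-EZ\|_s}{\|Z\|_s\,EG}.$$
This gives the upper bound, and letting $\beta\to0$ gives the lower bound.

A variable in $[a',b']$ can be moved into $[a,b]$ by shrinking it toward one by a factor that tends to one. This changes $\mathcal R(G)$ only through $EG$, which proves the convergence.

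For $s=2$, a variable with mean $c$ and variance $v$ has $\mathcal R(G)^2=v/[c^2\{v+(1-c)^2\}]$. This is nondecreasing in $v$, whose largest possible value is $(b-c)(c-a)$. Hence (2.3) holds. The function maximized there has value $1$ and derivative $-2$ at $c=1$, so $K>1$. For $s\neq2$ we have $K\ge C_s>1$. ∎

Definition (2.2) concerns calibration to a constant only. The next lemma turns it into a distance function that gives the same bound under any calibration constraints. Let $I=[1/b,1/a]$. For $t\ge0$ and $z\in I$, define
$$\ell(t,z)=z\,|t/z-1|^s,\qquad \Delta(t,z)=\ell(t,z)-K^s\ell(1,z),$$
$$\gamma(t)=\sup_{z\in I,\,z<t}\frac{\Delta(t,z)_+}{t-z}-\sup_{z\in I,\,z>t}\frac{\Delta(t,z)_+}{z-t},$$
where an empty supremum is zero.

**Lemma 2.** *The function $\gamma$ is continuous and strictly increasing, $\gamma(1)=0$, and*
$$\ell(t,z)\le K^s\ell(1,z)+\gamma(t)(t-z)\qquad(t\ge0,\ z\in I). \tag{2.4}$$

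*Proof.* Each quotient in the definition of $\gamma$ lies between $0$ and $|t/z-1|^{s-1}$. Extended by zero across the diagonal, it is therefore jointly continuous in $(t,z)$. Since $I$ is compact, $\gamma$ is continuous and positive suprema are attained.

If $t$ lies between $1$ and $z$, endpoints included, then $\Delta(t,z)\le0$. So the first supremum vanishes for $t\le1$ and the second vanishes for $t\ge1$. Taking $z=1$ shows that $\gamma(t)$ has the sign of $t-1$.

For $t\neq z$, put
$$\psi(t,z)=\frac{\Delta(t,z)}{t-z}=\operatorname{sgn}(t-z)\,|t/z-1|^{s-1}-\frac{K^s\ell(1,z)}{t-z}.$$
We have shown that $\gamma(t)=\max_{z<t}\psi(t,z)$ for $t>1$ and $\gamma(t)=\min_{z>t}\psi(t,z)$ for $t<1$. On either side of $z$, the function $\psi(\cdot,z)$ is strictly increasing. Hence so is $\gamma$.

Now let $z_1<t<z_2$ with $z_1,z_2\in I$, and write $t=\lambda_1z_1+\lambda_2z_2$ as a convex combination. Let $G=1/z_j$ with probability $\lambda_jz_j/t$. Then $EG=1/t$, and
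$$t\,E|G/EG-1|^s=\sum_j\lambda_j\ell(t,z_j),\qquad t\,E|G-1|^s=\sum_j\lambda_j\ell(1,z_j).$$
By (2.2), $\sum_j\lambda_j\Delta(t,z_j)\le0$, which rearranges to $\psi(t,z_1)\le\psi(t,z_2)$.

For $t\ne1$, it follows that $\psi(t,z)\le\gamma(t)$ when $z<t$ and $\psi(t,z)\ge\gamma(t)$ when $z>t$. This is (2.4). In the remaining cases, $t=1$ and $t=z$, inequality (2.4) holds because $\Delta(t,z)\le0$. ∎

Let $D(t)=\int_1^t\gamma(v)\,dv$, a strictly convex function. For a tolerance $\tau$, choose multipliers $t_i\in I$ for the complete cases to
$$\text{minimize }\ \mathbb P_N\{dD(t)\}\quad\text{subject to}\quad \max_{k\le q}|\mathbb P_N\{(dt-1)u_k\}|\le\tau. \tag{2.5}$$
If the constraints are infeasible, set $t_i=1$. The estimator is
$$\hat\mu_{\rm CAL}=\mathbb P_N(dty).$$

The weights are positive, bounded and free of the responses. By Lagrange duality, a solution of (2.5) has the familiar form $t_i=-\rho'\{\lambda^Tu(x_i)\}$, with the concave function $\rho(v)=\min_{t\in I}\{D(t)-vt\}$.

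For any feasible vector $z$, the first-order condition of (2.5) is $\mathbb P_N\{d\gamma(t)(t-z)\}\le0$. Lemma 2 therefore gives
$$\mathbb P_N\{d\,\ell(t,z)\}\le K^s\,\mathbb P_N\{d\,\ell(1,z)\}, \tag{2.6}$$
whatever the number and form of the working regressions.

## 3. Oracle Property

In this section $q$ is fixed, and the error bounds depend on $N$ so that
$$\delta\to0,\qquad\varepsilon\to0,\qquad N\delta^s\to\infty,\qquad N\varepsilon^{\max(p,2)}\to\infty. \tag{3.1}$$
For $s=2$, this says that both bounds vanish more slowly than $N^{-1/2}$. Let
$$\varphi=\frac{R}{\pi_0(X)}\{Y-m_0(X)\}+m_0(X)-\mu$$
be the efficient influence function.

**Lemma 3.** *Under (3.1), the interval and tolerance used in (2.5) can be chosen, depending on $N$, so that*
$$|\hat\mu_{\rm CAL}-\mu-\mathbb P_N\varphi|\le K\delta\varepsilon+o_p(\delta\varepsilon+N^{-1/2}),$$
*uniformly over working models and laws satisfying (2.1). If also $\delta^{s-1}=o(\varepsilon)$, they can be chosen so that this holds with $C_s$ in place of $K$.*

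The proof is in the Appendix.

For the lower bound we use two regressions that differ on a region $A$ and fit the respondents equally well. The oracle can lean toward the accurate one. Without its knowledge, the best course is to normalize the weights on $A$, which produces the numerator of (2.2).

Let $(G,F)$ be a random pair with $0<G\le1/\kappa$. Let $0<\xi\le1$, and let $\theta\ge0$ satisfy $2|F|+\theta\le1$. Put
$$V=\frac{G}{EG}-1,\qquad \tilde F=\frac{E(GF)}{EG},\qquad A=[0,\xi),\qquad \pi\equiv\kappa,\qquad u_\pm=\pm\tilde F1_A.$$

**Lemma 4.** *For every $N$ there are two priors, indexed by $\pm$, with the following properties.*

*(a) Under each law drawn from either prior, $X$ is uniform and $m_0=u_\pm\mp f\pm\theta$. The pair $(g(X),f(X))$ is distributed as $(G,F)$ given $X\in A$, and equals $(1,0)$ off $A$. In particular,*
$$\mu=\pm\{\xi E(VF)+\theta\}.$$

*(b) The two mixture laws of the sample can be made arbitrarily close in total variation to $Q_+^N$ and $Q_-^N$. The laws $Q_\pm$ give $(X,R)$ the same distribution, with $Q_\pm(R=1)=\kappa Eg$. Given $X$ and $R=1$, the response takes values in $\{-1,1\}$ and has mean $\pm\theta$.*

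*Proof.* Realize $(G,F)$ as a function on the circle $\mathbb R/\mathbb Z$. Cut $A$ into $M$ equal intervals and draw independent uniform variables $U_1,\dots,U_M$. On the $j$th interval set
$$(g,f)(x)=(G,F)(Mx/\xi+U_j).$$
Take $\pi_0=\kappa g$, and let $Y\in\{-1,1\}$ have the stated conditional mean. Part (a) holds for every realization, since $\tilde F-EF=E(VF)$.

Except with probability $N^2/M$, no two observations fall in the same interval. Given such covariate values, the observations are independent under the mixture. On $A$ they satisfy
$$P(R=1\mid X)=\kappa EG,\qquad E(RY\mid X)=\pm\kappa E\{G(\tilde F-F+\theta)\}=\pm\kappa\theta EG.$$
Off $A$ the same formulas hold with $1$ in place of $EG$. Taking $M$ large proves (b). ∎

To compare bias and sampling error on one scale, we use the criterion of Huber (1968). Fix $0<\alpha<1/2$. For given working models, consider the infimum of those $c$ for which some estimator satisfies
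$$P(\hat\mu-\mu>c)\le\alpha\quad\text{and}\quad P(\hat\mu-\mu<-c)\le\alpha$$
under every law in (2.1). The estimator may know $\delta$ and $\varepsilon$. Let $H_N(q)$ be the supremum of this infimum over the working models.

Thus $H_N(q)$ is the minimax half-length of a fixed-length confidence interval with error at most $\alpha$ in each tail. The value $H_N(1)$ is that of the oracle. Put $\sigma_N=\Phi^{-1}(1-\alpha)/\sqrt{\kappa N}$, where $\Phi$ is the standard normal distribution function.

**Theorem 5 (Cost of a second model).** *Assume (3.1) and fix $q\ge2$. Then*
$$H_N(1)\sim\delta\varepsilon+\sigma_N$$
*and*
$$\{1-o(1)\}(C_s\delta\varepsilon+\sigma_N)\le H_N(q)\le\{1+o(1)\}(K\delta\varepsilon+\sigma_N). \tag{3.2}$$
*Both ends of (3.2) are attained:*

*(a) if $\varepsilon\le\frac13\{a\delta/(b-a)\}^{s-1}$, then $H_N(q)\sim K\delta\varepsilon+\sigma_N$;*

*(b) if $\delta^{s-1}=o(\varepsilon)$, then $H_N(q)\sim C_s\delta\varepsilon+\sigma_N$.*

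*Proof. Upper bounds.* The variable $\varphi$ is uniformly bounded and has mean zero. Its variance satisfies
$$\operatorname{Var}\varphi=E\frac{\operatorname{Var}(Y\mid X)}{\pi g}+\operatorname{Var}m_0(X)\le\frac{\operatorname{Var}Y+E|1/g-1|}{\kappa}\le\frac{1+\delta/a}{\kappa}.$$
For every $c>1$, the Lindeberg theorem gives $\limsup P(\pm\mathbb P_N\varphi>c\sigma_N)<\alpha$ along any sequence of laws. If the variance tends to zero, Chebyshev's inequality gives the same conclusion. Lemma 3 now yields the upper bounds in (3.2) and (b).

For $q=1$, use AIPW. Its bias is at most $\delta\varepsilon$, and its centered summand differs from $\varphi$ by $o(1)$ in $L_2$.

*Lower bounds.* Regressions may be repeated, so $H_N(q)\ge H_N(2)$. Fix $0<c<1$ and put
$$\theta=c\sigma_N,\qquad \varepsilon'=\frac{\varepsilon-\theta}{1+\delta}.$$
By (3.1), $\varepsilon'\sim\varepsilon$. For a nonconstant $G\in[a,b]$ to be chosen below, write $K'=\mathcal R(G)$ and set
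$$\xi=\frac{\delta^s}{E|G-1|^s},\qquad F=\varepsilon'\operatorname{sgn}(V)\left(\frac{|V|}{K'\delta}\right)^{s-1}. \tag{3.3}$$
Since $\xi E|V|^s=(K'\delta)^s$, we have
$$\xi E|F|^p=(\varepsilon')^p,\qquad \xi E(VF)=K'\delta\varepsilon'.$$

Suppose that $\xi\le1$ and $|F|\le1/3$ for large $N$, so that Lemma 4 applies. Its laws satisfy (2.1) with the regressions $u_+,u_-$, and their means are $\pm(K'\delta\varepsilon'+\theta)$. If a half-length below $K'\delta\varepsilon'+\theta$ were achievable, the sign of the estimator would test the two priors with both error probabilities at most $\alpha$.

The test of $Q_+^N$ against $Q_-^N$ with the smallest sum of errors uses the sign of $\sum r_iy_i$. This sum has mean $\pm N\kappa\theta Eg$ and variance asymptotic to $N\kappa$, and $Eg\to1$. Each error probability of that test therefore tends to $1-\Phi\{c\,\Phi^{-1}(1-\alpha)\}$, which exceeds $\alpha$. Hence, for large $N$,
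$$H_N(2)\ge K'\delta\varepsilon'+c\sigma_N. \tag{3.4}$$

We apply this with three choices of $G$.

1. For (a), fix $G$ with $K'>1$ arbitrarily close to $K$. Then $\xi\to0$. Since $|V|\le(b-a)/a$, the assumption in (a) gives $|F|\le1/3$.
2. For (3.2) and (b), take $G=1+\delta Z$, where $Z$ is two-valued, $\|Z\|_s=1$ and $\|Z-EZ\|_s=C_s$. Then $\xi=1$, $F=O(\varepsilon)$ and $K'\to C_s$.
3. For $q=1$, take $G=1+\delta Z$ with $Z$ a fair sign. Then $K'=1$, $F=\varepsilon'Z$ and $\tilde F=\delta\varepsilon'$. Under both priors $|m_0|\le\varepsilon'(1+\delta)+\theta=\varepsilon$. So (2.1) holds with the single regression $u_1=0$, and (3.4) holds for $H_N(1)$.

Letting $c\uparrow1$ completes the proof. ∎

**Corollary 6 (Range of the oracle property).** *Assume (3.1) and fix $q\ge2$. For $s\ne2$,*
$$H_N(q)/H_N(1)\to1\iff\sqrt N\,\delta\varepsilon\to0.$$
*For $s=2$,*
$$H_N(q)/H_N(1)\to1\iff\min\{\sqrt N\,\delta\varepsilon,\ \delta/\varepsilon\}\to0.$$

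*Proof.* The case $s\ne2$ follows from (3.2), because $C_s>1$. For $s=2$, sufficiency follows along subsequences from (3.2) and Theorem 5(b).

For necessity, take a subsequence on which $\sqrt N\delta\varepsilon$ and $\delta/\varepsilon$ are both bounded away from zero. The assumption of Theorem 5(a) then holds for some fixed narrow interval $[a',b']\subset[a,b]$ around one. Narrowing the interval cannot increase $H_N(q)$, and $K(a',b')>1$ by Lemma 1. ∎

For $L_2$ errors, then, the oracle property survives in just two situations. Either the bias is negligible, or the missing data model is far more accurate than the best regression. It already fails at $\delta=\varepsilon=N^{-1/4}$. The lower bound applies to model selection, model averaging and all other estimators, even if the covariate distribution is known.

## 4. Multiple Robustness under Weak Overlap

The factor $K$ becomes large when the true response probability can be much smaller than the working one. We now show that without a uniform lower bound, the rate itself changes.

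Take $s=2$ and $\kappa\le1/2$. In (2.1), replace $a\le g\le b$ by
$$E(g^{-\nu})\le2 \tag{4.1}$$
for a fixed $\nu\ge1$. The semiparametric variance bound is then at most $1+2/\kappa$. Let $M_N(q)$ be the supremum over working models of the minimax mean absolute error on this class.

**Theorem 7 (Loss of the product rate).** *For $0<\delta,\varepsilon\le1$ and $q\ge2$,*
$$M_N(1)\asymp N^{-1/2}+\delta\varepsilon,$$
$$M_N(q)\asymp N^{-1/2}+\delta\varepsilon+\min\{\delta^2,\ \varepsilon\delta^{1-1/\nu}\},$$
*with constants depending only on $\kappa,\nu,q$.*

For example, take $\nu=1$, $\delta=N^{-1/6}$ and $\varepsilon=N^{-1/3}$. The oracle has error of order $N^{-1/2}$, while the minimax error with two regressions is of order $N^{-1/3}$.

*Proof. Upper bounds.* AIPW gives the bound for $q=1$. For general $q$, let $\hat\mu=\mathbb P_N(dty)$, where $t\ge0$ minimizes the ridge calibration criterion
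$$\Lambda(t)=(\varepsilon^2+N^{-1})\,\mathbb P_N\{d^2(t-1)^2\}+\sum_k[\mathbb P_N\{(dt-1)u_k\}]^2.$$
For the best $k$, the difference between $\hat\mu$ and the AIPW estimator based on $u_k$ is
$$\mathbb P_N\{(dt-1)u_k\}+\mathbb P_N\{d(t-1)(m_0-u_k)\}+\mathbb P_N\{d(t-1)(y-m_0)\}.$$
Each term has mean absolute value at most $\{E\Lambda(t)\}^{1/2}$. For the second term, use the Cauchy–Schwarz inequality. For the third, condition on all $(x_i,r_i)$.

We bound $\Lambda(t)$ by its value at two other vectors. Both bounds use $P(g<1/2)\le4\delta^2$.

At $t=1/g$, each imbalance has mean zero and variance $O(N^{-1})$. By (4.1) and Hölder's inequality,
$$\kappa E\{d^2(1/g-1)^2\}\le E\frac{(g-1)^2}{g}\le2\delta^2+2^{1/\nu}(4\delta^2)^{1-1/\nu}.$$
Hence $(E\Lambda)^{1/2}\lesssim N^{-1/2}+\varepsilon\delta^{1-1/\nu}$.

At $t=1/\max(g,1/2)$, we have $|t-1|\le2|g-1|$. Each imbalance has absolute mean at most $4\delta^2$ and variance $O(N^{-1})$. Hence $(E\Lambda)^{1/2}\lesssim N^{-1/2}+\delta\varepsilon+\delta^2$. Taking the smaller of the two bounds gives the claim.

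*Lower bounds.* The term $N^{-1/2}$ is needed already when $\pi=\pi_0=1$ and $Y=u_1(X)\in\{-1,1\}$, since the problem is then to estimate a Bernoulli mean.

For the other terms, use Lemma 4 with $\theta=0$. Then $Q_+=Q_-$, so the minimax mean absolute error is at least $\xi E(VF)$.

First take $\xi=1$, $G=1+\delta Z/(2\nu)$ and $F=\varepsilon Z/2$, with $Z$ a fair sign. These laws satisfy (4.1) and $|m_0|\le\varepsilon$. They give the bound $\delta\varepsilon/(4\nu)$ with the single regression $u_1=0$.

Next put $\beta=\delta^{2/\nu}/4$ and $\xi=\beta^\nu$. Let $G=1$ with probability $\beta$ and $G=\beta$ otherwise, and set
$$F=c\,1\{G=1\},\qquad c=\min\{1/2,\ \varepsilon/\sqrt{\xi\beta}\}.$$
Then $Eg^{-\nu}\le1+\xi\beta^{-\nu}=2$, $\|g-1\|_2^2\le\xi\le\delta^2$ and $\|m_0-u_\pm\|_2\le\varepsilon$. Finally,
$$\xi E(VF)=\xi c\left(\frac1{2-\beta}-\beta\right)\ge\frac{\xi c}{4}\gtrsim\min\{\delta^2,\varepsilon\delta^{1-1/\nu}\}.\qquad∎$$

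## 5. Multipurpose Calibration

We return to bounded ratios. The weights in (2.5) do not use the responses, so Lemma 3 applies with the same weights to any estimand $Eh(Y)$, $|h|\le1$, whose regression is within $\varepsilon$ of some $u_k$.

We now also allow several missing data models $\pi_1,\dots,\pi_J$, with values in $[\kappa,1]$. Both $J$ and $q$ may be large. The construction combines Lemma 2 with defensive forecasting (Vovk, Takemura and Shafer, 2005), using an exponential potential as in Gupta et al. (2022).

**Theorem 8 (Many models and estimands).** *Let $L=\log(J+2q)\le N$. There are weights $w_i\in[1,1/(a\kappa)]$, computed without the responses or any error bounds, with the following property. Consider any law, any $|h|\le1$ and any $j,k,\delta,\varepsilon$ such that*
$$a\le\pi_0/\pi_j\le b,\qquad\|\pi_0/\pi_j-1\|_s\le\delta,\qquad\|E\{h(Y)\mid X\}-u_k\|_p\le\varepsilon.$$
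*Then*
$$E\big|\mathbb P_N\{rwh(y)\}-Eh(Y)\big|\le\varepsilon\Big(K^s\delta^s+C\sqrt{L/N}\Big)^{1/s}+C\sqrt{L/N},$$
*where $C$ depends only on $s,a,b,\kappa$. If $\varepsilon\le\delta^{s-1}$, the right side is at most*
$$K\delta\varepsilon+2C\sqrt{L/N}. \tag{5.1}$$
*No estimator satisfies (5.1) in this generality with a constant smaller than $K$, even for $J=1$ and $q=2$.*

*Proof.* Put $W=1/(a\kappa)$ and $\bar\gamma=\max_{[0,W]}|\gamma|$. Let $\phi_e(x,w)$ run through the $J+2q$ functions
$$\pm u_k(x)\quad(k\le q),\qquad \gamma\{w\pi_j(x)\}/\bar\gamma\quad(j\le J).$$
Set $\lambda=\sqrt{L/N}/W$ and
$$S_{ie}=\sum_{l\le i}(r_lw_l-1)\phi_e(x_l,w_l),\qquad\Psi_i=\sum_e\exp(\lambda S_{ie}).$$

We choose the weights in sequence. The function
$$B_i(w)=\Psi_{i-1}^{-1}\sum_e\exp(\lambda S_{i-1,e})\,\phi_e(x_i,w)$$
is continuous and strictly increasing. Let $w_i$ be its zero in $[1,W]$ if there is one. Otherwise, take $w_i=1$ if $B_i$ is positive on this interval and $w_i=W$ if it is negative. Since $1\le1/\pi_0\le W$, in every case
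$$\{\pi_0(x_i)w_i-1\}B_i(w_i)\le0.$$

The weight $w_i$ is determined by $x_i$ and the earlier observations. Conditioning on these, and using $e^v\le1+v+v^2$ for $|v|\le1$, gives $E\Psi_i\le(1+L/N)E\Psi_{i-1}$. Thus $E\Psi_N\le e^{2L}$. By Jensen's inequality,
$$E\max_eS_{Ne}/N\le2W\sqrt{L/N}. \tag{5.2}$$

Apply (2.4) with $t=w_i\pi_j$ and $z=\pi_j/\pi_0$, both evaluated at $x_i$, and divide by $z$. This gives
$$|\pi_0w_i-1|^s\le K^s|\pi_0/\pi_j-1|^s+\gamma(w_i\pi_j)(\pi_0w_i-1).$$
In the expectation of the last term, $\pi_0(x_i)$ can be replaced by $r_i$. By (5.2),
$$E\,\mathbb P_N|\pi_0w-1|^s\le K^s\delta^s+2W\bar\gamma\sqrt{L/N}. \tag{5.3}$$

Write $m=E\{h(Y)\mid X\}$ and $f=m-u_k$. The estimation error equals
$$\mathbb P_N\{(\pi_0w-1)f\}+\mathbb P_N\{(rw-1)u_k\}+\mathbb P_N\big[rw\{h(y)-u_k\}-\pi_0wf+m-Em\big].$$
The first term is bounded by Hölder's inequality and (5.3), and the second by (5.2). The third is an average of bounded martingale differences, so its mean absolute value is $O(N^{-1/2})$. This proves the first bound. The inequality $(x^s+y)^{1/s}\le x+y/x^{s-1}$ then gives (5.1).

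For the last assertion, use (3.3) with $\theta=0$, $\varepsilon'=\varepsilon$ and $K'$ close to $K$. Fix $\delta$ and $\varepsilon\le\delta^{s-1}$ small enough that $\xi\le1$ and $|F|\le1/3$. Lemma 4 gives a worst-case error of at least $K'\delta\varepsilon$ for every $N$. Now let $N\to\infty$. ∎

## 6. Special Cases and Comparison with Existing Estimators

The weights of Chan and Yam (2014) are proportional to $d_i\rho'[\hat\lambda^T\{u(x_i)-\bar u\}]$, where $\bar u=\mathbb P_Nu$ and $\hat\lambda$ maximizes $\sum_i d_i\rho[\lambda^T\{u(x_i)-\bar u\}]$. The function $\rho$ is concave and thrice differentiable near zero, with $\rho'(0)=\rho''(0)=-1$. Quadratic $\rho$ gives the generalized regression estimator. Under exact specification, their results do not depend on $\rho$. Under (2.1), the match between $\rho$ and the error norm matters.

**Proposition 9.** *(a) For $s=2$, the absolute asymptotic bias of the generalized regression estimator under any fixed law in (2.1) is at most $\delta\varepsilon\,(a+b)/(2\sqrt{ab})$.*

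*(b) For $s\ne2$ and every $\rho$ as above, the ratio of the absolute asymptotic bias to $\delta\varepsilon$ is unbounded over working models, error bounds and laws in (2.1), even for $q=1$.*

*Proof.* (a) The limiting multiplier $t$ lies in the span of $1,u_1,\dots,u_q$, and $e=gt-1$ is orthogonal to that span. The asymptotic bias is therefore $E\{e(m_0-u_k)\}$ for every $k$.

From $E\{e(t-1)\}=0$ we get
$$E(e^2/g)=E\{e(g-1)/g\}\le\delta\|e/g\|_2.$$
Also $g^2+ab\le(a+b)g$, so
$$2\sqrt{ab}\,\|e\|_2\|e/g\|_2\le Ee^2+ab\,E(e/g)^2\le(a+b)E(e^2/g).$$
Together these give $\|e\|_2\le\delta(a+b)/(2\sqrt{ab})$, which proves (a).

(b) Let $B$ be a covariate event of probability $\beta\le1/2$, and let $S$ be a fair sign, determined by $X$ and independent of $B$. Put
$$v_1=S1_B,\qquad v_2=S1_{B^c},\qquad u=(v_1+\sqrt\beta\,v_2)/2.$$
Take $(Z,2f)=(v_1,v_2)$ if $s<2$, and $(Z,2f)=(v_2,v_1)$ if $s>2$. Let $\pi\equiv\kappa$, $g=1+cZ$ and $m_0=u+f$, with $c>0$ small.

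By the implicit function theorem, $E\{g\rho'(\lambda u)u\}=0$ has a root
$$\lambda_c=-c\,E(Zu)/Eu^2+o(c).$$
Concavity and $\rho''(0)<0$ show that $\hat\lambda\to\lambda_c$ in probability. The limiting multiplier is $1+\lambda_cu+o(c)$. Since $E(Zf)=0$, the absolute asymptotic bias is
$$c\,\frac{E(Zu)E(uf)}{Eu^2}+o(c)=\frac c2\cdot\frac{\sqrt\beta\,(1-\beta)}{2-\beta}+o(c).$$
On the other hand, $\|g-1\|_s\|f\|_p\le(c/2)\beta^{1/\min(s,p)}$. Because $\min(s,p)<2$, the ratio diverges when we let $c\to0$ and then $\beta\to0$. ∎

For $s=2$, suppose the true and working probabilities are within a factor $\Gamma$ of each other, so that $[a,b]=[1/\Gamma,\Gamma]$. Substituting $c=1/t$ in (2.3) and maximizing the resulting cubic gives
$$K^2=\frac{t(\Gamma-t)(\Gamma t-1)}{(\Gamma-1)^2},\qquad t=\frac{\Gamma+\Gamma^{-1}+\sqrt{(\Gamma+\Gamma^{-1})^2-3}}{3}.$$
The table shows the resulting multiples of $\delta\varepsilon$ in the regime of Theorem 5(a).

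| $\Gamma$ | Oracle | Two or more regressions, optimal | Generalized regression, upper bound |
|---|---|---|---|
| 2 | 1 | 1.23 | 1.25 |
| 5 | 1 | 2.33 | 2.60 |
| 10 | 1 | 4.24 | 5.05 |
| $\to\infty$ | 1 | $\sim2\Gamma/\sqrt{27}$ | $\sim\Gamma/2$ |

In these cases quadratic calibration is close to optimal, so most of its worst-case loss against the oracle is unavoidable. For $s\neq2$, no member of the smooth family achieves any finite factor, whereas the distance $D$ achieves $K$.

## 7. Related Extensions

The results do not contradict those of Chan and Yam, which concern exactly specified models. They show what is lost once the bias of the best doubly robust estimator is no longer negligible.

Three questions remain open. First, when $\varepsilon/\delta^{s-1}$ tends to a finite limit above the threshold in Theorem 5(a), we have shown that the factor exceeds one and lies in $[C_s,K]$, but we have not found its value. Second, Theorem 8 has the optimal bias constant, but we do not claim that its sampling term is optimal. Third, our classes place no smoothness restriction on the errors, and we have not treated working models fitted on the estimation sample. Smoothness would exclude the mixtures of Lemma 4 and could reduce the cost.

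## Appendix: Proof of Lemma 3

All orders below are uniform over working models and laws in (2.1).

*Step 1: tuning.* Choose $\omega\to\infty$ with $\omega^2\varepsilon\to0$, and put $\eta=\omega^2/\sqrt N$. By (3.1), $\eta\to0$ and $\eta\varepsilon=o(N^{-1/2})$.

For the first assertion, take $[a_N,b_N]=[a,b]$ and $\zeta=0$. For the second, take
$$[a_N,b_N]=[1-\beta,1+\beta],\qquad\beta^{s-1}=(\delta^{s-1}/\varepsilon)^{1/2},\qquad\zeta=\frac{\delta^s}{a\beta^{s-1}}=\frac{\delta\varepsilon\beta^{s-1}}a.$$
In the second case, $\beta\to0$ and $\delta\varepsilon=o(\varepsilon^p)$.

Let $\tilde g$ be $g$ clipped to $[a_N,b_N]$, and put $z^0=1/\tilde g$. In both cases,
$$E|gz^0-1|\le\zeta,\qquad\zeta=o(\delta\varepsilon),\qquad\zeta=o(\varepsilon^p). \tag{A.1}$$
In the second case, the first inequality follows from $E[|g-1|1\{|g-1|>\beta\}]\le\delta^s/\beta^{s-1}$.

Construct $I$ and $D$ from the interval $[a_N/(1+\eta),\,b_N/(1-\eta)]$, and let $K_N$ be its constant (2.2). By Lemma 1, $K_N$ tends to $K$ in the first case and to $C_s$ in the second. Use the tolerance
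$$\tau=2\zeta+\frac1{\omega\sqrt N}.$$

*Step 2: a feasible vector near $z^0$.* Consider the box $|z_i/z_i^0-1|\le\eta$, all of whose coordinates lie in $I$. Let $\mathcal U$ be the convex hull of $\pm u_1,\dots,\pm u_q$. The minimax theorem gives
$$\min_z\max_{v\in\mathcal U}\mathbb P_N\{(dz-1)v\}=\max_{v\in\mathcal U}\mathbb P_NW_v,$$
where
$$W_v=(dz^0-1)v-\eta\,dz^0|v|.$$
For $v\in\mathcal U$ we have $|v|\le1$. Since $E(d\mid X)=g$, it follows that
$$EW_v=E\{(gz^0-1)(v-\eta|v|)\}-\eta E|v|\le2\zeta-\eta\|v\|_2^2.$$

Let $T$ be the supremum of $|\mathbb P_NW_v-EW_v|$ over $v$ in the span of the $u_k$ with $\|v\|_2\le1$. As a function of $v(x)$, the variable $W_v$ is uniformly Lipschitz and vanishes at zero. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) therefore give
$$ET\le C\,E\sup_v\Big|N^{-1}\sum_ie_iv(x_i)\Big|\le C\sqrt{q/N},$$
where the $e_i$ are independent fair signs. The last inequality follows by expanding $v$ in an orthonormal basis.

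Since $W_v$ is positively homogeneous in $v$,
$$\max_{v\in\mathcal U}\mathbb P_NW_v\le2\zeta+\sup_{c\ge0}(Tc-\eta c^2)=2\zeta+O_p\Big(\frac1{\omega^2\sqrt N}\Big).$$
This is below $\tau$ with probability tending to one. On that event, the box contains a vector $z$ that is feasible for (2.5).

*Step 3: the main bias term.* Let $f=m_0-u_k$ for the best $k$, and define
$$\hat\delta^s=\mathbb P_N(dz^0|\tilde g-1|^s),\qquad\hat\varepsilon^p=\mathbb P_N(dz^0|f|^p).$$
We have $gz^0|\tilde g-1|^s\le|g-1|^s$. This is immediate when $g\le b_N$, and otherwise follows from $g/b_N\le(g-1)/(b_N-1)$. Hence $E\hat\delta^s\le\delta^s$. Also $E\hat\varepsilon^p\le\varepsilon^p+2^p\zeta$.

Both quantities are averages of bounded nonnegative variables, so their variances are at most $C/N$ times their means. By (3.1), (A.1) and Chebyshev's inequality,
$$\hat\delta\le\{1+o_p(1)\}\delta,\qquad\hat\varepsilon\le\{1+o_p(1)\}\varepsilon.$$

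We have $z\le(1+\eta)z^0$ and $|1/z-\tilde g|\le C\eta$. Inequality (2.6) and Minkowski's inequality thus give
$$[\mathbb P_N\{d\,\ell(t,z)\}]^{1/s}\le K_N\{(1+\eta)\hat\delta+C\eta\}. \tag{A.2}$$
Hölder's inequality with weights $d_iz_i/N$ then yields
$$\begin{aligned}|\mathbb P_N\{d(t-z)f\}|&\le[\mathbb P_N\{d\,\ell(t,z)\}]^{1/s}(1+\eta)\hat\varepsilon\\&\le K_N\delta\varepsilon+o_p(\delta\varepsilon+N^{-1/2}).\end{aligned} \tag{A.3}$$

*Step 4: the remaining terms.* We have the identity
$$\begin{aligned}\hat\mu_{\rm CAL}-\mu-\mathbb P_N\varphi={}&\mathbb P_N\{d(t-z)f\}+\mathbb P_N\{(dt-1)u_k\}+\mathbb P_N\{d(z-z^0)f\}\\&+\mathbb P_N\{(dz^0-1)f\}+\mathbb P_N\{d(t-1/g)(y-m_0)\}.\end{aligned}$$
The first term is bounded by (A.3). The second is at most $\tau$ in absolute value, and the third is $O_p(\eta\varepsilon)$. The fourth has absolute mean at most $2\zeta$ and variance at most $CEf^2/N=o(N^{-1})$.

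Given all $(x_i,r_i)$, the fifth term has mean zero and variance at most $N^{-1}\mathbb P_N\{d^2(t-1/g)^2\}$. This variance is $o_p(N^{-1})$ by (A.1), (A.2), the bound $|z-z^0|\le C\eta$ and the boundedness of all the multipliers.

The last four terms are therefore $o_p(\delta\varepsilon+N^{-1/2})$, which proves the lemma. ∎
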